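# A WHITENED PERCEPTRON ALGORITHM IN NEARLY LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order learning algorithms cope with ill-conditioned data by storing an $n\times n$ matrix. First-order algorithms store a few vectors, but need a number of examples polynomial in the inverse margin. We show that, for independent examples from a fixed distribution, small memory does not force this polynomial dependence. For every distribution on the unit ball of $\mathbb R^n$ that is linearly separable with margin $\gamma$, our one-pass algorithm finds a linear-threshold classifier of error at most $\varepsilon$ using $O(nb^4)$ bits and $\varepsilon^{-O(1)}2^{O(\sqrt{b\log(nb)})}$ examples, where $b=\Theta(\log(n/\gamma\varepsilon))$. For constant $\varepsilon$ and $\gamma=n^{-C}$, this is $n^{O(\sqrt C)}$ examples, against $n^{2C}$ in the Perceptron bound. A similar result holds for noiseless Gaussian regression with condition number $\kappa$. It refutes the form of a conjecture of Sharan, Sidford, and Valiant in which subquadratic memory requires $n\kappa^c$ examples for one $c>0$ and all polynomial $\kappa$. Our algorithms use only statistical queries. Among statistical query learners with at most $n^{1.4}$ bits, we prove that the exponent $\sqrt{\log n\,\log(1/\gamma)}$ is optimal up to a constant factor, for $1/\gamma$ between a fixed power of $n$ and $2^{(\log n)^{5/2}}$.

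**Key words.** pattern classification, Perceptron algorithm, whitening, bounded memory, statistical queries

**AMS subject classifications.** 68Q32, 68W20, 68Q17

## 1. Introduction

The Perceptron algorithm keeps one vector in $\mathbb R^n$ and makes at most $1/\gamma^2$ mistakes on data of unit radius and margin $\gamma$. Cesa-Bianchi, Conconi, and Gentile [4] pointed out that a small margin may be no more than a bad choice of coordinates. Their *whitened Perceptron* multiplies each instance by $M^{-1/2}$, where $M$ is the correlation matrix of the data, and their *second-order Perceptron* builds such a matrix on-line. Whitening with outlier removal [3] and repeated rescaling [8] go further, and learn every separable distribution with a cost polynomial in $n$ and $\log(1/\gamma)$. All these methods store a matrix. This paper asks how much of the benefit of whitening survives when there is room only for a few vectors.

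The evidence so far suggested that little does. To our knowledge, all previous general guarantees with nearly linear memory are polynomial in the inverse margin or in the condition number $\kappa$. Accelerated stochastic gradient descent, for instance, depends on $\sqrt\kappa$ [10]. Better bounds require a rapidly decaying spectrum [15] or a few well-separated scales [14]. The general simulation of [23] uses memory proportional to the logarithm of the number of candidate distributions, which is already quadratic when a covariance matrix is unknown.

Sharan, Sidford, and Valiant [21] conjectured that, for every $\kappa$ polynomial in $n$, noiseless regression on Gaussian data requires either $\Omega(n^2)$ bits or $n\cdot\mathrm{poly}(\kappa)$ examples. Their lower bound for isotropic data was recently sharpened in [19]. For feasibility problems with a separation oracle that may change over time, Blanchard [2] proved that nearly linear memory does force almost $1/\gamma^2$ queries. Further lower bounds for oracles and for adversarial streams appear in [7, 17, 18, 24].

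We show that independent examples allow much more. For constant error and $\gamma\ge2^{-n}$, Theorem 4.2 learns every distribution of margin $\gamma$ with $n\cdot\mathrm{polylog}(n/\gamma)$ bits and

$$2^{O\left(\sqrt{\log n\,\log(n/\gamma)}\right)}\tag{1.1}$$

examples. For each fixed $c>0$ this is at most $n^{O(1/c)}\gamma^{-c}$. Corollary 3.2 is the analogous result for noiseless regression under a fourth-moment condition.

The unusual form of (1.1) has a reason. Theorem 5.1 gives a lower bound of the same form for statistical query learners with at most $n^{1.4}$ bits, over a range of polynomial and quasi-polynomial margins. We do not prove this lower bound for learners with unrestricted access to the examples.

Several tools are borrowed. Random rounding, as a way to recompute a matrix instead of storing it, is due to Saks and Zhou [20], whose analysis also balances two costs at a square root. It was applied to statistical queries in [9]. Determinants are computed from traces of powers, as in [6]. The use of nearly feasible directions to rescale the data comes from Dunagan and Vempala [8]. Other sources are credited where they are used.

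## 2. Whitening in stages

Let $M=\mathbb E\,xx^\top$ have eigenvalues between $1/\kappa$ and $1$. We would like to multiply vectors by a matrix $P$ with $PMP^\top\approx I$.

Suppose first that the entries of $M$ could be read exactly and repeatedly. Each entry of a suitable $P$ is then given by three determinants, and a determinant can be computed in nearly linear memory with polynomially many reads. Examples give only noisy entries, but random rounding makes repeated estimates agree. The difficulty is that the entries are needed to accuracy $1/\kappa$, which takes about $\kappa^2$ examples.

We therefore whiten in $L$ stages, each of which improves the condition number by a factor of about $\kappa^{1/L}$. If $P_j$ is the transformation after $j$ stages, the next stage needs the entries of $P_jMP_j^\top$ only to accuracy $\kappa^{-O(1/L)}$. One such entry involves just two rows of $P_j$. We can compute these rows recursively, store them, and *then* draw the examples.

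The order matters. The large cost of estimation is added to the cost of the recursive calls, and only the polynomial overhead of the linear algebra multiplies from stage to stage. The total is roughly $n^{O(L)}\kappa^{O(1/L)}$, and the best $L$ gives a bound of the form (1.1).

For classification, two further problems arise. An arbitrary distribution may have heavy tails in every system of coordinates. Moreover, one whitening transformation need not produce a large margin. Section 4 solves both.

**Learning model and notation.** Examples $(x,y)$ are drawn independently from an unknown distribution. The distribution has *margin* $\gamma$ if $y\in\{-1,1\}$, $\|x\|\le1$, and $y\,u^\top x\ge\gamma$ almost surely for some unit vector $u$. The error of a vector $w$ is $\Pr(y\,w^\top x\le0)$.

As in [21], a *one-pass learner with $S$ bits* sees each example once and retains at most $S$ bits between examples. It may use fresh randomness at each step. Our algorithms store every random value that they reuse.

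A *statistical query* (SQ) learner [13] does not see examples. At each step it chooses a function $\phi$ with values in $[0,1]$, receives $\mathbb E\,\phi(x,y)$ up to an adversarial error bounded by a *tolerance*, and updates its $S$ bits. Its output is determined by its final state. It has *complexity* $T$ if it makes at most $T$ queries, each of tolerance at least $1/T$.

We use two elementary facts.

**(F1)** An SQ learner of complexity $T$ gives a one-pass learner with $O(T^3\log T)$ examples, $O(\log T)$ further bits, and further failure probability $0.01$. One answers each query with an empirical mean of rounded values and applies Hoeffding's inequality.

**(F2)** If a real function $Z$ of the example has $\mathbb EZ^2\le V$, then one query of tolerance $\zeta^2/(8V)$ gives $\mathbb EZ$ within $\zeta$. Indeed, clipping $Z$ at $\pm2V/\zeta$ changes its mean by at most $\zeta/2$.

Logarithms are binary, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\preceq$ for the semidefinite order and $t_-=\max\{-t,0\}$. Throughout, $n\ge2$, the integer $b\ge\max\{10,2\log n\}$ is a precision parameter, and

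$$h=\left\lceil\sqrt{b\log(nb)}\,\right\rceil+10 .$$

Thus $\log(nb)+10\le h=O(b)$. A vector is *short* if its entries are dyadic numbers with $O(b)$ digits before and after the binary point. All implicit constants are absolute.

Section 3 treats whitening under a moment assumption, and section 4 treats arbitrary separable distributions. Section 5 states the lower bound, and section 6 lists open problems. The longer proofs are in the appendices.

## 3. Implicit whitening, basic form

Let $z\in\mathbb R^n$ be a fixed function of the example that the learner can evaluate, and let $a\in[0,1]$ be known. Assume that $M=aI+\mathbb E\,zz^\top$ satisfies, for a known $K\ge1$,

$$2^{-b}I\preceq M\preceq4I,\qquad \mathbb E\,(z^\top M^{-1}z)^2\le K.\tag{3.1}$$

Figure 3.1 defines a matrix $P$ and a recursive procedure for multiplying by it. None of the matrices in the figure is stored. The matrix $F(H)$ is a rounded inverse Cholesky factor of $H$, specified in Lemma A.1.

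> **Parameters:** $\eta=2^{-h}$; $L$, the least integer with $(6\eta)^L2^{b+2}\le\eta$; $g$, the largest power of two with $g\le\eta/n$; $U$, the least power of two with $U\ge3Ln^2/\delta$; and $\zeta=g/U$.
>
> **Seed:** independent uniform $\theta_0,\dots,\theta_{L-1}\in\{0,\zeta,\dots,(U-1)\zeta\}$.
>
> **Matrices:** $P_0=I/2$ and $P=P_L$, where for $0\le j<L$:
> 1. $M_j=P_jMP_j^\top$;
> 2. $(H_j)_{il}=g\lfloor((M_j)_{il}+\theta_j)/g\rfloor+2\eta\,\mathbf 1\{i=l\}$;
> 3. $P_{j+1}=F(H_j)P_j$.
>
> **To multiply by $P_j$ or $P_j^\top$:** apply the factors one at a time in exact arithmetic, computing each entry of each factor by Lemma A.1.
>
> **To read $(H_j)_{il}$:** compute and store the rows $p_i$ and $p_l$ of $P_j$. Estimate $a\,p_i^\top p_l+\mathbb E(p_i^\top z)(p_l^\top z)$ within $\zeta$, and use the estimate for $(M_j)_{il}$ in line 2.

FIG. 3.1. *Implicit whitening with failure probability $\delta$.*

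### 3.1. Analysis

Appendix A establishes the following guarantee.

**THEOREM 3.1.** *Assume (3.1) and let $2^{-b}\le\delta<1$. For every seed, the matrix $P$ of Figure 3.1 satisfies*

$$\Big(1-\frac1{100b}\Big)I\preceq PMP^\top\preceq I.\tag{3.2}$$

*With probability at least $1-\delta$ over the seed, every call of the procedure on a short vector $v$ returns exactly $Pv$ or $P^\top v$, and the result is short. A call uses $O(nb^2)$ bits and $2^{O(h)}$ queries of tolerance $\delta^2K^{-1}2^{-O(h)}$.*

Two features will be used repeatedly. First, once the seed is good, all calls refer to the same matrix, whatever their arguments and whatever errors the oracle makes within its tolerance. Second, (3.2) is equivalent to $(1-\frac1{100b})M^{-1}\preceq P^\top P\preceq M^{-1}$.

### 3.2. Linear regression

**COROLLARY 3.2.** *Let $y=u^\top x$ with $\|u\|\le1$. Suppose that $\Sigma=\mathbb E\,xx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\mathbb E(x^\top\Sigma^{-1}x)^2\le K$, with $\kappa$ and $K$ known. Let $0<\varepsilon\le1/2$ and $b=\lceil10\log(n\kappa K/\varepsilon)\rceil$. A one-pass learner with $O(nb^2)$ bits and $K^{O(1)}2^{O(h)}$ examples finds $w$ with $\|w-u\|\le\varepsilon$, with probability at least $0.9$.*

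*Proof.* Apply Theorem 3.1 with $z=x$, $a=0$, and $\delta=0.01$. Start from $w_0=0$, and suppose that $e_t=\Sigma^{1/2}(u-w_t)$ has norm at most $2^{-t}$.

Each coordinate of $(y-w_t^\top x)Px$ has second moment at most $K4^{-t}$, and it involves one row of $P$. By (F2), $n$ queries of tolerance $\Omega(1/(n^2K))$ give a short vector $q$ within distance $2^{-t}/4$ of $P\Sigma(u-w_t)$. Put $w_{t+1}=w_t+P^\top q$. Since $\|\Sigma^{1/2}P^\top\|\le1$,

$$\|e_{t+1}\|\le\|I-\Sigma^{1/2}P^\top P\Sigma^{1/2}\|\,\|e_t\|+2^{-t}/4\le2^{-t-1}.$$

After $b$ steps, $\|w_b-u\|\le\sqrt\kappa\,2^{-b}\le\varepsilon$. Now apply (F1). □

For centered Gaussian instances one may take $K=n(n+2)$. With $\kappa=n^C$, for fixed $C\ge1$ and constant $\varepsilon$, the learner uses $O_C(n\log^2n)$ bits and $n^{O(\sqrt C)}$ examples. Hence no single $c>0$ makes $n\kappa^c$ a lower bound for all polynomial $\kappa$. The conjecture of [21] can hold only if the exponent in $\mathrm{poly}(\kappa)$ is allowed to depend on $C$, and that exponent must then be $O(C^{-1/2})$.

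## 4. Removing the moment assumption

### 4.1. Whitening with weights

We enforce (3.1) by shrinking the instances that look too long after whitening. The weights are those of an M-estimator of scatter [16]. They depend on the matrix that we are trying to whiten, and we break this circle by halving the ridge $a$ step by step, as in [11]. Each weight function is stored as a random sketch, following [22]. The comparison of consecutive matrices resembles the analysis of Lewis weights in [5]. Appendix B gives the details.

**THEOREM 4.1.** *Let $\|z\|\le1$, $1\le N\le2^b$, and $2^{-b/2}\le\delta<1$. With probability at least $1-\delta$, an SQ procedure constructs a function $\omega$ with values in $(0,1]$ and an implicit matrix $P$ with the following properties.*

1. *Inequality (3.2) holds for $M=2^{-b}I+\mathbb E\,\omega(z)zz^\top$.*
2. *The vector $\hat z=\sqrt{\omega(z)}\,Pz$ has $\mathbb E\|\hat z\|^4\le37N^2$.*
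3. $\Pr(\omega(z)<1/4)\le13n/N$.

*Evaluating $\omega$ requires no queries. The construction, and each exact product of $P$ or $P^\top$ with a short vector, have complexity $(N/\delta)^{O(1)}2^{O(h)}$. The memory used is $O(nb^4)$ bits.*

### 4.2. The classification algorithm

Write $s=yx$. On whitened data, Perceptron-like updates find a direction $d$ such that $d^\top s$ is rarely far below zero and is sometimes large. We add up such directions, and after each one we shrink the instances on which it was large. This takes $O(nb)$ rounds, so we cannot store all the directions. It turns out that their sum and four random linear combinations of them are enough.

> **Parameters:** $m=3nb$, $N=\lceil104nm/\varepsilon\rceil$, $D=1000Nm$, $\theta=1/(10m^2)$, and $B=\lceil16mD/(\theta\varepsilon)\rceil$.
>
> **Initialization:** $w_1=0$ and $G_1=0\in\mathbb R^{4\times n}$.
>
> **For** $i=1,\dots,m$:
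> 1. Estimate the error of $w_i$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output $w_i$ and stop.
> 2. Put $r_i(s)=\sqrt{1+\|G_is\|^2}$ and $z_i=s/r_i(s)$. Apply Theorem 4.1 to $z_i$ with $\delta=1/(100m)$, obtaining $\omega$, $P$, and $\hat z$.
> 3. Find a short $v$ that minimizes $f(v)=\mathbb E[B(v^\top\hat z)_--v^\top\hat z]$ over the unit ball to within $1/(100N)$.
> 4. Put $d_i=D\,P^\top v$ and $w_{i+1}=w_i+d_i$.
> 5. Draw $g_i\sim\mathcal N(0,I_4)$. Let $G_{i+1}$ be $G_i+g_id_i^\top$, rounded within $1/(10m)$ in norm. Abort if $\|g_i\|>m$.

FIG. 4.1. *The whitened Perceptron algorithm in nearly linear memory.*

Step 3 uses projected updates in the direction $\mathbb E[(1+B\,\mathbf 1\{v^\top\hat z<0\})\hat z]$. This is an averaged Perceptron update on the whitened data, with a small additional drift.

The next theorem is our main result. Its proof is in Appendix C.

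**THEOREM 4.2.** *Let $0<\gamma,\varepsilon\le1/2$ and $b=\lceil C_0\log(n/\gamma\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. For every distribution of margin $\gamma$, the algorithm of Figure 4.1 outputs a vector of error at most $\varepsilon$ with probability at least $0.95$. It is an SQ learner with $O(nb^4)$ bits and complexity*

$$\varepsilon^{-O(1)}\,2^{O\left(\sqrt{b\log(nb)}\right)}.$$

*Consequently, a one-pass learner with $O(nb^4)$ bits and a number of examples of the same form succeeds with probability at least $0.9$.*

The margin is the only assumption on the distribution, and the output is an ordinary linear-threshold classifier. The constants in the exponent are large, so the bound improves on the Perceptron bound only when $1/\gamma$ exceeds a large fixed power of $n/\varepsilon$.

## 5. A matching lower bound for statistical queries

**THEOREM 5.1.** *There are absolute constants $c,C>0$ such that the following holds for all large $n$ and all $\gamma$ with*

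$$C\log n\le\log(1/\gamma)\le(\log n)^{5/2}.$$

*Suppose that a randomized SQ learner has at most $n^{1.4}$ bits and complexity $T$. Suppose also that, for every distribution of margin $\gamma$ and every valid oracle, it outputs a classifier of error at most $1/4$ with probability at least $2/3$. The classifier need not be linear. Then*

$$T\ge2^{c\sqrt{\log n\,\log(1/\gamma)}}.$$

In this range of margins, Theorems 4.2 and 5.1 show that the optimal SQ complexity for error $1/4$ is

$$2^{\Theta\left(\sqrt{\log n\,\log(1/\gamma)}\right)}$$

for every memory size between $n(\log n)^{11}$ and $n^{1.4}$.

The hard distributions lie close to two parallel hyperplanes, like the example that motivates whitening in [4]. They have $L$ scales, and consecutive scales differ by a factor $T^{O(1)}$. A learner with small memory can see past a scale in only a few directions at a time (Appendix D). As a result, each scale multiplies the number of queries by $n^{\Omega(1)}$ (Appendix E). The use of nested time windows follows Blanchard [2], but here the distribution is fixed.

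## 6. Conclusions and open problems

With independent examples, a whitening transformation can be recomputed on demand instead of being stored. This gives learners with nearly linear memory whose dependence on the margin is smaller than any fixed power, at the price of a polynomial factor in the dimension.

We mention three open questions. First, does the bound of Theorem 5.1 hold, with the same exponent, for all one-pass learners? Our proof uses the freedom of the oracle to round its answers. Second, does it extend to smaller margins and to all memory sizes $n^{2-\Omega(1)}$? Third, can the polynomial overhead of a stage be reduced enough to make the method useful for moderate condition numbers?

## Appendix A. Proof of Theorem 3.1

**LEMMA A.1.** *Let $H$ be a symmetric matrix with $O(h)$-bit dyadic entries and $\eta I\preceq H\preceq2I$. There is a matrix $F=F(H)$ with $O(h)$-bit dyadic entries such that*

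$$(1-\eta)I\preceq FHF^\top\preceq I.$$

*Any entry of $F$ can be computed with $O(nh)$ bits and $O(n^5h)$ reads of entries of $H$.*

*Proof.* Let $H=\Lambda\Lambda^\top$ be the Cholesky factorization. Let $\Delta_i$ be the $i$th leading principal minor of $H$, with $\Delta_0=1$. The matrix $\Lambda^{-1}$ is lower triangular. For $l\le i$, its $(i,l)$ entry is the $(i,l)$ cofactor of the leading $i\times i$ block of $H$, divided by $\sqrt{\Delta_{i-1}\Delta_i}$.

Obtain $F$ by rounding each entry of $(1-\eta/4)\Lambda^{-1}$ within $\eta/(8n)$, using a fixed rule. Then $\|F\Lambda-(1-\eta/4)I\|\le\eta/4$, which gives the stated inequalities. The entries have $O(h)$ bits because $\|\Lambda^{-1}\|\le\eta^{-1/2}$.

It remains to compute the determinant of a submatrix $A$ of $H$. After scaling, $A$ has integer entries and its determinant has $O(nh)$ bits. Fix a prime $p>n$ of $O(h)$ bits. Multiplying each coordinate vector repeatedly by $A$ gives $\operatorname{tr}A,\dots,\operatorname{tr}A^n$ modulo $p$. This takes $n^4$ reads and stores $O(n)$ residues. Newton's identities then give $\det A$ modulo $p$.

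We process the primes above $n$ in increasing order and combine the residues by the Chinese remainder theorem. We stop when the product of the primes exceeds twice the bound on $|\det A|$. This uses $O(nh)$ primes and $O(nh)$ bits. □

*Accuracy.* Rounding changes each entry of $M_j$ by at most $g\le\eta/n$, so

$$M_j+\eta I\preceq H_j\preceq M_j+3\eta I.$$

We have $M_0\preceq I$. If $M_j\preceq I$, then Lemma A.1 applies to $H_j$, and $M_{j+1}\preceq F(H_j)H_jF(H_j)^\top\preceq I$.

Let $\mu_j\ge1$ be the inverse of the least eigenvalue of $M_j$, so that $\mu_0\le2^{b+2}$. Since $H_j\preceq(1+3\eta\mu_j)M_j$,

$$\mu_{j+1}\le\frac{1+3\eta\mu_j}{1-\eta}\le1+6\eta\mu_j .$$

Therefore $\mu_L\le(1-6\eta)^{-1}+(6\eta)^L\mu_0\le1+8\eta$. As $8\eta\le1/(100b)$, this proves (3.2).

*Consistency.* The matrix $M_j$ depends only on $M$ and on $\theta_0,\dots,\theta_{j-1}$. For each of its entries, at most three values of $\theta_j$ put $(M_j)_{il}+\theta_j$ within $\zeta$ of a multiple of $g$. With probability at least $1-3Ln^2/U\ge1-\delta$, this happens for no entry and no $j$. In that case every estimate of accuracy $\zeta$ is rounded to the correct entry of $H_j$. By induction on $j$, all calls are exact.

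*Resources.* Each row $p_i$ of $P_j$ has $p_i^\top Mp_i\le1$, so $(p_i^\top z)^2\le z^\top M^{-1}z$. By (3.1) and (F2), tolerance $\zeta^2/(8K)$ suffices.

We have $L=O(b/h)$. Exact multiplication by $L$ factors therefore adds $O(Lh)=O(b)$ digits to each entry of a vector. The recursion has depth $O(L)$ and stores $O(nb)$ bits at each level, for a total of $O(nb^2)$.

Let $q_j$ be the number of queries needed to multiply by $P_j$ or $P_j^\top$. Reading an entry of $H_j$ costs $2q_j+1$ queries. Hence $q_0=0$ and

$$q_{j+1}\le q_j+O(n^7h)(2q_j+1).$$

It follows that $q_L\le(nb)^{O(L)}=2^{O(b\log(nb)/h)}=2^{O(h)}$. □

## Appendix B. Proof of Theorem 4.1

We construct weights $\omega_0=1,\omega_1,\dots,\omega_b$, and write

$$A_j=2^{-j}I+\mathbb E\,\omega_j(z)zz^\top .$$

Given $\omega_j$, apply Theorem 3.1 to the vector $\sqrt{\omega_j(z)}\,z$, with $a=2^{-j}$, $K=37N^2$, and failure probability $\delta/(2b+2)$. Call the resulting matrix $P^{(j)}$. Clearly $2^{-b}I\preceq A_j\preceq2I$, and we verify the moment condition below.

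Let $\Xi$ be a $k\times n$ matrix of fresh random signs, where $k$ is a large constant times $b^3$. Compute $Z_j=\Xi P^{(j)}$ row by row, store it, and put

$$\omega_{j+1}(z)=\Big(1+\frac{\|Z_jz\|^2}{kN}\Big)^{-1}.$$

Only two consecutive sketches are needed at any time, so the memory is $O(knb)=O(nb^4)$. The output is $\omega=\omega_b$ and $P=P^{(b)}$. The complexity bound follows from Theorem 3.1.

*Ideal weights.* For a positive definite matrix $A$, let

$$\Phi(A)=\mathbb E\,\frac{zz^\top}{1+z^\top A^{-1}z/N}.$$

Define

$$\omega^*_{j+1}(z)=\frac1{1+z^\top A_j^{-1}z/N},\qquad A^*_{j+1}=2^{-j-1}I+\Phi(A_j).$$

Two matrices are *within a factor $\alpha$* if each is at most $\alpha$ times the other. The map $\Phi$ is monotone, and $\Phi(\alpha A)\preceq\alpha\Phi(A)$ for $\alpha\ge1$. So $\Phi$ preserves this relation.

For a fixed vector $v$ and $0<t\le1/2$, the probability that $\|\Xi v\|^2/k$ differs from $\|v\|^2$ by more than $t\|v\|^2$ is at most $2e^{-kt^2/6}$ [1]. For $t=1/(100b)$, our choice of $k$ makes this at most $2^{-10b}$.

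Suppose that the application of Theorem 3.1 at step $j$ is legitimate and succeeds. By Markov's inequality and (3.2), the following then holds with probability at least $1-2^{-5b}$: the weights $\omega_{j+1}$ and $\omega^*_{j+1}$ are within a factor $e^{1/(40b)}$, except on a set of $z$ of mass at most $2^{-5b}$. The exceptional set contributes at most $2^{-5b}I$ to either second-moment matrix, while the ridge is at least $2^{-b}I$. Hence

$$A_{j+1}\text{ and }A^*_{j+1}\text{ are within a factor }e^{1/(10b)}.\tag{B.1}$$

*Induction.* The moment condition is clear for $j=0$. Since $I\preceq A_0\preceq2I$ and $I/2\preceq A_1\preceq3I/2$, the matrices $A_0$ and $A_1$ are within a factor $4$.

If $A_{j-1}$ and $A_j$ are within a factor $\alpha\ge2$, then so are $A_j^*$ and $A_{j+1}^*$. By (B.1), $A_j$ and $A_{j+1}$ are then within a factor $\alpha e^{1/(5b)}$. Thus consecutive matrices stay within a factor $4e^{1/5}<5$.

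Outside the exceptional set of $\omega_j$, it follows that

$$\omega_j(z)\,z^\top A_j^{-1}z\le6\,\omega_j^*(z)\,z^\top A_{j-1}^{-1}z\le6N.$$

On the exceptional set the left side is at most $2^b$. Its second moment is therefore at most $36N^2+2^{-3b}\le37N^2$. This uses only the success of the steps before $j$, so it justifies step $j$. The total failure probability is at most $\delta/2+b2^{-5b}\le\delta$. Taking $j=b$ gives properties 1 and 2.

Finally, $\Phi(A_{b-1})\preceq A_b^*\preceq6A_{b-1}$, and so

$$\mathbb E(1-\omega_b^*)=\frac1N\operatorname{tr}\big(A_{b-1}^{-1}\Phi(A_{b-1})\big)\le\frac{6n}N.$$

Hence $\Pr(\omega_b<1/4)\le\Pr(\omega_b^*<1/2)+2^{-5b}\le13n/N$. □

## Appendix C. Proof of Theorem 4.2

Choose $C_0$ so that $2^{-b}\le\varepsilon\gamma^2/128$, $D\le2^{b/2}$, and $m\ge400$. This is possible because $D$ is polynomial in $n$, $b$, and $1/\varepsilon$. Below, $\mathbb E$ and $\Pr$ refer to a fresh example, and $\mathbf E$ refers to the randomness of the algorithm.

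*Implementing step 3.* Since $\mathbb E\,\hat z\hat z^\top\preceq I$, the subgradient $-\mathbb E[(1+B\,\mathbf 1\{v^\top\hat z<0\})\hat z]$ of the convex function $f$ has norm at most $B+1$. To estimate one of its coordinates, we store $P^\top v$ and one row of $P$, and use (F2) with $V=(B+1)^2$.

Run projected subgradient descent from $v_1=0$ with step size $\alpha$. Keep the iterates in the unit ball, and keep the combined estimation and rounding error of each step below $\alpha\xi$. For every $v^*$ in the unit ball,

$$\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-2\alpha\big(f(v_t)-f(v^*)\big)+\alpha^2(B+1)^2+4\alpha\xi.$$

The average of $J$ iterates is therefore suboptimal by at most

$$\frac1{2\alpha J}+\frac{\alpha(B+1)^2}2+2\xi.$$

This is at most $1/(100N)$ when $J$, $1/\alpha$, and $1/\xi$ are suitable powers of two, polynomial in $B$ and $N$. All vectors involved are short. The memory and complexity bounds of the theorem now follow from Theorem 4.1.

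*The sketch accounts for all earlier directions.* Put

$$C_i=I+\sum_{j<i}d_jd_j^\top,\qquad Y_i=\mathbb E\,z_iz_i^\top.$$

After the algorithm stops, we take $d_j=0$ and leave $G_j$ unchanged. We claim that

$$\mathbf E\operatorname{tr}(C_iY_i)\le m\qquad(i\le m).\tag{C.1}$$

On $\mathbb R^4$, the function $\psi(p)=(1+\|p\|^2)^{-1}$ has Laplacian $-8(1+\|p\|^2)^{-3}$, so it is superharmonic. For $g\sim\mathcal N(0,I_4)$ and real $t$, this gives the first of the inequalities

$$\mathbf E\,\psi(p+tg)\le\psi(p),\qquad t^2\,\mathbf E\,\psi(p+tg)\le\mathbf E\|g\|^{-2}=\tfrac12 .$$

The second holds because a ball of given radius has the largest Gaussian measure when it is centered at the origin.

Fix $s$ and $j<i$. Each $g_l$ is drawn after $d_l$ has been chosen. Apply the second inequality at round $j$, with $t=d_j^\top s$, and the first inequality at the later rounds. The function $\psi^{-1/2}$ is $1$-Lipschitz and at least $1$, so all the roundings together cost a factor of at most $(1+1/(10m))^{2m}<2$. Hence

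$$\mathbf E\big[(d_j^\top s)^2\,\psi(G_is)\big]\le1 .$$

Also $\|s\|^2\psi(G_is)\le1$. Summing these bounds and averaging over $s$ proves (C.1).

By Markov's inequality and a union bound, the following three events hold together with probability at least $0.97$:

- all calls of Theorem 4.1 succeed;
- $\|g_i\|\le m$ for all $i$;
- $\operatorname{tr}(C_iY_i)\le100m^2$ for all $i\le m$.

We assume them from now on. We show by induction that every round $i$ that does not stop in step 1 satisfies

$$\Pr(d_i^\top z_i<-\theta)\le\frac\varepsilon{4m},\qquad d_i^\top Y_id_i\ge100m^2,\qquad\|d_i\|\le2^b.\tag{C.2}$$

*Instances that have been shrunk are classified correctly.* Suppose that $r_i(s)\ge2$ and that $d_j^\top s\ge-\theta r_j(s)$ for all $j<i$. Put $\sigma=\sum_{j<i}|d_j^\top s|$. For all $j\le i$ we have $r_j(s)\le1.1+m\sigma$. Thus $m\sigma\ge0.9$, and so $r_j(s)\le3m\sigma$. Consequently

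$$w_i^\top s\ge\sigma-2m\theta\cdot3m\sigma=0.4\,\sigma>0.$$

By (C.2) for the earlier rounds, the error of $w_i$ is at most $\varepsilon/4+\Pr(r_i<2)$. If round $i$ does not stop, this error exceeds $\varepsilon/2$, and therefore $\Pr(r_i<2)\ge\varepsilon/4$.

*A good direction exists.* In round $i$ we have $\Pr(\omega<1/4)\le\varepsilon/(8m)$. So, with probability at least $\varepsilon/8$, both $r_i<2$ and $\omega\ge1/4$. For the separating unit vector $u$, this gives

$$\mathbb E\,\omega\,(u^\top z_i)^2\ge\varepsilon\gamma^2/128\ge2^{-b}.$$

Let $M$ be the matrix of Theorem 4.1 for this round. By (3.2),

$$\|P^{-\top}u\|^2\le2u^\top Mu\le4\,\mathbb E\,\omega\,(u^\top z_i)^2.$$

Put $v^*=P^{-\top}u/\|P^{-\top}u\|$ and $X=(v^*)^\top\hat z$. Then $X\ge0$, $\mathbb EX^2\ge1/4$, and $\mathbb EX^4\le37N^2$. Hölder's inequality gives

$$\mathbb EX\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac1{50N}.$$

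Thus $f(v^*)\le-1/(50N)$, and step 3 returns $v$ with $f(v)\le-1/(100N)$. Since $\mathbb E\,v^\top\hat z\le1$, it follows that

$$\mathbb E\,v^\top\hat z\ge\frac1{100N},\qquad\mathbb E(v^\top\hat z)_-\le\frac1B.$$

Now $d_i^\top z_i=D\,v^\top\hat z/\sqrt\omega$ and $\omega\le1$. Hence $d_i^\top Y_id_i\ge(D/100N)^2=100m^2$, and

$$\Pr(d_i^\top z_i<-\theta)\le\Pr(\omega<1/4)+\frac{2D}{\theta B}\le\frac\varepsilon{4m}.$$

Finally, $\|d_i\|\le D\|P\|\le D\,2^{b/2}\le2^b$. This proves (C.2).

*Termination.* We finish with a determinant argument like the one in [4]. The trace bound gives $Y_i\preceq100m^2C_i^{-1}$, so (C.2) implies $d_i^\top C_i^{-1}d_i\ge1$. Therefore $\det C_{i+1}\ge2\det C_i$. If no round stopped, we would have

$$2^{3nb}=2^m\le\det C_{m+1}\le(1+m4^b)^n<2^{3nb}.$$

So the algorithm stops in step 1, and its output has error at most $\varepsilon$. The one-pass statement follows from (F1). □

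## Appendix D. Queries that see few directions

For a measurable function $\phi:\mathbb R^N\times\mathbb R^d\to[0,1]$, a $d\times N$ matrix $Q$, and $\eta>0$, define

$$\phi_Q(x)=\mathbb E\,\phi(a,\;Qa+x+\eta\xi),$$

where $a$ and $\xi$ are independent standard Gaussian vectors. The function $\phi_Q$ is $(1/\eta)$-Lipschitz. The parameters of this appendix and the next are unrelated to those of the algorithms.

**LEMMA D.1.** *There is $c_0>0$ such that the following holds for all large $n$. Let $d,N\le n$ be positive integers, and suppose that $\tau\le1$, $0<\eta\le\tau/n$, and $d\log(1/\eta)\le c_0N$. Fix at most $2^s$ families, each containing at most $2^N$ functions $\phi$. Let $Q$ have independent standard Gaussian entries. With probability at least $1-2^{-N}$, either $\|Q\|>n$ or each family has a subspace $W\subseteq\mathbb R^d$ of dimension at most $s/N$ such that*

$$|\phi_Q(x)-\phi_Q(x')|\le\tau$$

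*whenever $\phi$ is in the family, $\|x\|,\|x'\|\le c_0\tau$, and $x-x'\perp W$.*

The first step of the proof is a Fourier argument of the kind used for projection theorems [12]. The third adapts the counting of robustly independent vectors in [17].

*Proof. Step 1: one function and one shift.* Fix $\phi$ and two points $x,x'$ of the unit ball, and put $\Delta=x-x'$. Fix a real Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $c_1=1/(4\|\chi'\|_1)$ and

$$\Omega=\{w:\ |w^\top\Delta|\ge c_1\tau,\ \|w\|\le\sqrt N/\eta\},$$

$$\mathcal B=\{Q:\ \|Q\|\le n,\ \phi_Q(x)-\phi_Q(x')>\tau/2\}.$$

Call $Q$ and $Q'$ *close* if $\|(Q-Q')^\top w\|\le\sqrt N$ for some $w\in\Omega$. We claim that every sequence $Q_1,\dots,Q_J$ in $\mathcal B$ of length $J=2^N$ has two close terms.

Suppose not. For each $a$, let $p_a$ be the average of the densities of $\mathcal N(Q_ia,\eta^2I)$. Its Fourier transform satisfies

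$$\mathbb E_a|\hat p_a(w)|^2=e^{-\eta^2\|w\|^2}\,\frac1{J^2}\sum_{i,l}e^{-\|(Q_i-Q_l)^\top w\|^2/2}.$$

If $|w^\top\Delta|\ge c_1\tau$, this is at most $2e^{-N/2}e^{-\eta^2\|w\|^2/2}$. For $w\in\Omega$ the bound holds because no two terms are close. For the other such $w$ it holds because $\eta^2\|w\|^2>N$.

Define

$$p_a^\circ(z)=\int p_a\Big(z-\frac{t\Delta}{c_1\tau}\Big)\chi(t)\,dt .$$

Plancherel's theorem and a change of variable in $t$ give, respectively,

$$\mathbb E_a\|p_a-p_a^\circ\|_2^2\le2e^{-N/2}\eta^{-d},\qquad\|p_a^\circ(\cdot-x)-p_a^\circ(\cdot-x')\|_1\le c_1\tau\|\chi'\|_1=\frac\tau4 .$$

Replace $\phi(a,z)$ by $0$ when $\|z\|>n^2$. This changes each $\phi_{Q_i}(x)$ and $\phi_{Q_i}(x')$ by at most $e^{-n}$. After the change, $\|\phi(a,\cdot)\|_2^2\le(2n^2)^d$. By the Cauchy–Schwarz inequality,

$$\frac1J\sum_i\big(\phi_{Q_i}(x)-\phi_{Q_i}(x')\big)\le\frac\tau4+2\sqrt{2e^{-N/2}(2n^2/\eta)^d}+2e^{-n}.$$

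We have $n\le1/\eta$ and $\tau\ge\eta\ge\eta^d\ge2^{-c_0N}$. So the right side is less than $\tau/2$ when $c_0$ is small. This contradicts the definition of $\mathcal B$ and proves the claim.

Taking a maximal sequence without close terms, we obtain fewer than $2^N$ matrices of norm at most $n$ such that every member of $\mathcal B$ is close to one of them.

*Step 2: a finite list.* Let $x$ and $x'$ range over an $\eta^3$-net of the unit ball. Let $w$ range over an $\eta^3$-net of the ball of radius $\sqrt N/\eta$. For small $c_0$ there are at most $2^N$ pairs $(x,x')$ and at most $2^N$ vectors $w$.

For each family, list all pairs $(w,v)=(w,Q'^\top w)$, where $Q'$ is one of the matrices that Step 1 gives for a function of the family and a pair of net points. The list has at most $2^{4N}$ members and does not depend on $Q$.

Suppose that $\|Q\|\le n$ and that $\phi_Q(x)-\phi_Q(x')>\tau$ for some $\phi$ in the family and some $x,x'$ in the unit ball. Moving $x$ and $x'$ to the net changes this difference by at most $2\eta^2$, so Step 1 applies to the net points. Move the resulting $w$ to its net as well. Together these moves change $w^\top(x-x')$ by $O(\tau/n)$, and they change $(Q-Q')^\top w$ by at most $2n\eta^3$. Thus some pair in the list satisfies

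$$\|Q^\top w-v\|\le2\sqrt N,\qquad|w^\top(x-x')|\ge c_1\tau/2.\tag{D.1}$$

*Step 3: the subspace.* Start with $W=\{0\}$. While some pair in the list has $\|Q^\top w-v\|\le2\sqrt N$ and $\operatorname{dist}(w,W)>256$, add $w$ to $W$.

Consider a fixed sequence of $k$ pairs in which each $w$ is at distance more than $256$ from the span of its predecessors. Given the restriction of $Q^\top$ to that span, $Q^\top w$ is an isotropic Gaussian vector with standard deviation more than $256$ in each coordinate. Bounding its density by the maximum, we see that it falls in a given ball of radius $2\sqrt N$ with probability at most $(2\sqrt e/256)^N\le2^{-6N}$.

For $k=\lfloor s/N\rfloor+1$, the probability that the process reaches $k$ steps for some family is therefore at most $2^{s+4Nk-6Nk}\le2^{-N}$.

When the process stops, any $w$ satisfying the first condition of (D.1) is within distance $256$ of $W$. If $x-x'\perp W$ and $\|x\|,\|x'\|\le c_0\tau$, then $|w^\top(x-x')|\le512c_0\tau$. For small $c_0$ this contradicts the second condition of (D.1). □

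## Appendix E. Proof of Theorem 5.1

Suppose that a learner violates the bound. Enlarging $T$, we may assume that $T=\lceil2^{c\sqrt{\log n\log(1/\gamma)}}\rceil$. Taking $C\ge c^{-2}$ ensures that $T\ge n$.

*The distributions.* Put $R=\lfloor n^{0.1}\rfloor$, and let $L$ be the least integer with $R^{L-1}\ge T$. Put

$$\tau=T^{-3},\qquad\rho=\tau^2/n^3,\qquad U=(2n/\rho)^L,\qquad\eta=1/(n^2U).$$

Then $L=O(\log T/\log n)=O((\log n)^{3/4})$ and

$$\log U=O(\log^2T/\log n)=O(c^2\log(1/\gamma)).\tag{E.1}$$

For $1\le j\le L$, let $n_j=\lceil n^{0.99}\rceil\lceil\log^3n\rceil^{L-j}$. For $0\le j\le L$, let $d_j=1+\sum_{i>j}n_i$. For large $n$ we have $d_0\le n$, and $d_j\log(1/\eta)=o(n_j)$ for $j\ge1$. Hence Lemma D.1 applies with $(d,N)=(d_j,n_j)$.

Draw independent standard Gaussian matrices $Q_j\in\mathbb R^{d_j\times n_j}$. With probability $1-o(1)$ they all have norm at most $n$, and we consider only this case. These matrices define the following distribution. Draw a uniform label $y$, put $X_{L+1}=y$, and put

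$$X_j=(a_j,\;Q_ja_j+\rho X_{j+1}+\eta\xi_j),\qquad j=L,\dots,1,\tag{E.2}$$

where the $a_j$ and $\xi_j$ are independent standard Gaussian vectors.

Define $u_{L+1}=1$ and $u_j=(-Q_j^\top u_{j+1},u_{j+1})/\rho$. Then $\|u_1\|\le U$, and $u_1^\top X_1-y$ is a centered Gaussian with standard deviation at most $\eta U\sqrt L\le1/n$. With probability at least $1-\tau$, both $\|X_1\|\le n^3$ and $|u_1^\top X_1-y|\le1/2$.

Condition on this event, divide $X_1$ by $n^3$, and pad it with zeros. The result has margin at least $1/(2n^3U)$. By (E.1), this is at least $\gamma$ when $c$ is small and $C$ is large. Conditioning changes the value of a query by at most $\tau$, so we may analyze the unconditioned law of $(X_1,y)$.

*Removing the randomness of the learner.* Modify the learner so that it uses tolerance $\tau'=1/(100T^2)$ and rounds each answer to a grid of spacing $1/T$ with a fresh uniform offset. Rounded exact values are valid answers for the original learner. With probability at least $1-2\tau'T^2=0.98$, none of the exact values along this run is within $\tau'$ of a rounding boundary. So, with probability more than $0.64$, the modified learner succeeds for *all* answer sequences of tolerance $\tau'$.

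By averaging, we can fix its randomness so that this holds for a set of $(Q_1,\dots,Q_L)$ of measure at least $0.6$. The learner is now deterministic, with transitions that may depend on time. Add dummy queries so that it makes exactly $R^{L-1}$ queries. A *configuration* consists of a time and a memory state. There are at most $2^s$ configurations, where $s=2n^{1.4}$.

*Few answer sequences suffice.* Let $\mathcal D_j$ be the set of laws of $(X,y)\in\mathbb R^{d_j}\times\{-1,1\}$ such that $y$ is uniform, $X$ given $y$ has law $\mathcal N(y\mu,\Sigma)$ for some $\mu$ and $\Sigma\succeq0$, and $\mathbb E\|X\|^2\le n^4$. One step of (E.2) maps $\mathcal D_j$ into $\mathcal D_{j-1}$. For $\nu\in\mathcal D_j$, let $\nu^\uparrow$ be the law of $(X_1,y)$ obtained when $(X_{j+1},y)$ has law $\nu$. Put $\ell=n^{0.85}$.

We expose $Q_1,Q_2,\dots$ in turn and prove the following statement for $j=0,\dots,L-1$, with total failure probability $o(1)$.

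> For every configuration with at least $R^j$ queries remaining, there is a set of at most $2^\ell$ answer sequences of length $R^j$, depending only on the configuration and on $Q_1,\dots,Q_j$. For every $\nu\in\mathcal D_j$, one of these sequences is valid for $\nu^\uparrow$ with tolerance $(1+5j)\tau$.

For $j=0$, take the multiples of $\tau$ in $[0,1]$.

Assume the statement for $j-1$, and fix a configuration. Concatenating $R$ windows gives a set $\mathcal A$ of at most $2^{R\ell}$ answer sequences of length $R^j$. This set does not depend on $Q_j$. For every law in $\mathcal D_{j-1}$, it contains a sequence that is valid with tolerance $(5j-4)\tau$.

Take any query asked along a sequence of $\mathcal A$. Fix its label argument, and average it over $a_i$ and $\xi_i$ for $i<j$. The result is a function of $X_j\in\mathbb R^{n_j}\times\mathbb R^{d_j}$. These functions form a family of size at most $2R^j2^{R\ell}\le2^{n_j}$.

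Apply Lemma D.1 to $Q_j$, with one family for each configuration. With probability at least $1-2^{-n_j}$, every family has a subspace $W$ of dimension $k\le2n^{0.41}$. Let $\Pi$ be the orthogonal projection onto $W$.

For $\nu\in\mathcal D_j$, Markov's inequality gives $\Pr(\|\rho X\|>c_0\tau)\le\tau$. So replacing $X$ by $\Pi X$ changes the value of each query along $\mathcal A$ by at most $2\tau$.

In an orthonormal basis of $W$, we can represent $\Pi X$ as $y\mu'+\Gamma g$, where $g\sim\mathcal N(0,I_k)$. The $k+k^2$ entries of $\mu'$ and $\Gamma$ are at most $n^2$ in absolute value. Put two laws in the same class if these entries lie in the same cell of a grid of side $\tau\eta/n^2$. The number of classes is at most

$$2^{O(k^2\log(1/\eta))}\le2^\ell .$$

By the Lipschitz property of $\phi_Q$, two laws in one class give values within $2\tau+\tau+2\tau=5\tau$ of each other, for every query along $\mathcal A$.

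Choose a representative of each class. Its image in $\mathcal D_{j-1}$ has a valid sequence in $\mathcal A$, and we keep that sequence. It is valid for the whole class with tolerance $(1+5j)\tau$. This completes the induction.

*Conclusion.* Apply the statement with $j=L-1$ to the initial configuration. There are at most $2^\ell$ runs, and hence at most $2^\ell$ output classifiers, all determined by $Q_1,\dots,Q_{L-1}$. For every $Q_L$ of norm at most $n$, one of these runs is valid for the conditioned distribution with tolerance $5L\tau\le\tau'$.

For each of these classifiers, let $\phi(X_L)$ be the conditional probability, given $X_L$, that it predicts $+1$. Apply Lemma D.1 to $Q_L$ and this single family. Here $s=0$, so $W=\{0\}$. With probability $1-o(1)$, every classifier in the list satisfies

$$|\phi_{Q_L}(\rho)-\phi_{Q_L}(-\rho)|\le\tau .$$

These two numbers are the probabilities of predicting $+1$ given $y=1$ and given $y=-1$. So each classifier has error at least $(1-\tau)/2-\tau>1/4$ under the conditioned distribution.

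Thus, for a set of $(Q_1,\dots,Q_L)$ of measure $1-o(1)$, some answer sequence of tolerance $\tau'$ makes the learner fail. This contradicts the bound $0.6$ obtained above. □
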